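# Reasoning with a Single Graph Generating Dependency Is Undecidable under Normalized Edit Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Generating Dependencies (GGDs) compare property values through differential constraints, which test a user-defined distance against a threshold. Shimomura, Yakovets and Fletcher state coNP upper bounds for satisfiability of weakly acyclic GGDs and for implication among satisfiable GGDs. We show that both problems are undecidable when the distance is the edit distance divided by the larger length, or by the sum of the lengths. This holds over every finite alphabet with at least two letters, already for one GGD whose patterns are a single vertex. The constraints prescribe exact distances and mention no constant strings. For the first normalization, the possible values of one distance under such constraints can form any recursively enumerable set of rationals in $[0,1]$. Over every sufficiently large finite alphabet, it is undecidable even whether a fully specified matrix is the distance matrix of some strings.

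## 1. Introduction

Dependencies used for data cleaning have to tolerate differences in spelling. Differential dependencies [3] and their graph versions [1, 2, 4] do so by placing thresholds on distances between values. A common distance for text is the edit distance divided by the length of the longer string, because one threshold then suits both short and long values.

As an example, a rule on *account* vertices may require the *login* to be at distance at most $0.3$ from the *name*, and the *password* to be at distance at least $0.5$ from both. Before using such a rule, one wants to know whether any strings satisfy it. This is the *feasibility* problem for differential constraints.

Shimomura, Yakovets and Fletcher [1] study reasoning for GGDs with user-defined distances. They trace undecidability to a Chase that generates vertices and edges forever, and they treat feasibility as a polynomial-time subroutine. On this basis they place satisfiability of weakly acyclic GGDs in coNP [1, Theorem 3]. They do the same for implication among satisfiable GGDs [1, Theorem 5].

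In this paper, we prove that the subroutine itself is undecidable for two standard normalizations of edit distance.

- Over any finite alphabet with at least two letters, a fixed conjunction of distance equations can encode any recursively enumerable (r.e.) set in the values of one distance (Theorem 1).
- Satisfiability is therefore $\Sigma^0_1$-complete and implication is $\Pi^0_1$-complete, already for GGDs that generate no vertex or edge (Theorem 2). For these distances the two coNP bounds fail, and no larger time bound can replace them.
- Over large finite alphabets, feasibility remains undecidable when *every* pairwise distance is prescribed (Theorem 3).

Feasibility is decidable with one letter, with non-strict upper bounds only, or without normalization (Proposition 2).

The main difficulty is that normalized distances do not change when every letter of every string is repeated $N$ times. Our constraints therefore cannot refer to a single position or to the number one. We first recover lengths and letter order from distances, up to scale. We then build arithmetic from proportions alone.

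## 2. Related Work

### 2.1. Data Dependencies

Implication of tuple-generating dependencies is undecidable because of recursive generation [5], which weak acyclicity rules out [6]. Our dependencies have no recursion.

The closest result for graphs is due to Fan, Liu, Lu and Tian [7]. Their numeric graph dependencies become undecidable once nonlinear arithmetic is allowed in the syntax. Differential constraints contain no arithmetic: each compares one distance with one number. Recent work on GGDs [8] concerns expressive power.

### 2.2. String Constraints and Edit Distance

Word equations are undecidable with letter-counting constraints [9] and, by recent preprints, with length constraints [10, 11]. Halfon, Schnoebelen and Zetzsche [12] proved that the existential theory of the subsequence order with constants is undecidable. Over three or more letters, that theory defines every r.e. relation [13].

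We take two ideas from [9, 12]: concatenation can be defined from subsequences and letter counts, and commuting words yield multiplication. The reductions in [12, 13] use constant words and let lengths vary independently. Here there are no constant words, and each threshold confines a pair of strings to one proportion, so the constructions have to be different. We use Hilbert's tenth problem over the integers, and do not need its recently announced rational version [14].

Lemma 2 is related to the description of the automorphisms of Levenshtein graphs [15], but it concerns maps into much longer strings and a normalized distance. We do not claim Lemma 1 as new; we recall part (f) from Baek's work on exponent-strings [16]. The crossing blocks in Theorem 3 resemble gadgets from fine-grained lower bounds [17]. We know of no earlier undecidability result for realizing prescribed normalized edit distances.

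## 3. Preliminaries

Fix a finite alphabet $\Gamma\supseteq\{0,1\}$. We write $|x|_a$ for the number of letters $a$ in $x$, and $x\sqsubseteq y$ if $x$ is a subsequence of $y$. The length of a longest common subsequence is $\mathrm{lcs}(x,y)$. For binary strings of equal length, $x\le y$ means that the inequality holds at each position. The **stretch** $x^{[N]}$ repeats each letter of $x$ exactly $N$ times.

An **alignment** is an order-preserving pairing of some positions of $x$ with positions of $y$. A pair of equal letters is a *match*. Every other pair, and every unpaired position, costs one. The edit distance $\mathrm{ed}(x,y)$ is the least cost of an alignment. Cancelling a common prefix or suffix does not change it.

The **normalized edit distances** are
$$\delta(x,y)=\frac{\mathrm{ed}(x,y)}{\mu(|x|,|y|)},\qquad \delta(\varepsilon,\varepsilon)=0,$$
where $\mu(p,q)=\max(p,q)$ gives $\delta_{\max}$ and $\mu(p,q)=p+q$ gives $\delta_{\rm sum}$. Throughout, $\delta$ is either of the two. Neither satisfies the triangle inequality. However, the metric of Li and Liu [18] equals $2\delta_{\rm sum}/(1+\delta_{\rm sum})$, so our undecidability results hold for it too.

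**Lemma 1.** *Let $a\ne b$ be letters.*

- *(a) $\mathrm{ed}(x,y)\ge|y|-|x|$, with equality iff $x\sqsubseteq y$.*
- *(b) For binary $x,y$ of equal length, $\mathrm{ed}(x,y)\ge|y|_1-|x|_1$, with equality iff $x\le y$.*
- *(c) $\mathrm{ed}(x,y)\ge\max(|x|,|y|)-\mathrm{lcs}(x,y)$.*
- *(d) $\mathrm{ed}(x,a^k)=\max(|x|,k)-\min(|x|_a,k)$.*
- *(e) $\mathrm{ed}(a^kb^l,b^la^k)=2\min(k,l)$.*
- *(f) $\mathrm{ed}(x^{[N]},y^{[N]})=N\,\mathrm{ed}(x,y)$.*
- *(g) If $u\ne\varepsilon$ and $|x|\le W$, then $\mathrm{ed}(x,u^{[W]})=|u|W-\mathrm{lcs}(x,u^{[W]})$.*

*Proof.* Parts (a)–(d) follow by counting operations.

For (e), moving the shorter run gives the upper bound. An alignment that matches some $b$ pays separately for all $2k$ letters $a$. One that matches some $a$ pays $2l$, and one without matches pays at least $k+l$.

For (f), the upper bound is clear. Give weight 2 to a match and weight 1 to any other pair. The cost of an alignment is then the total length minus the weight. In an optimal alignment of the stretches, let $m_{ij}$ pairs join copies of position $i$ of $x$ to copies of position $j$ of $y$. The numbers $m_{ij}/N$ form a fractional bipartite matching, so their support contains an integral matching of at least the same weight. No two edges of the support cross. This matching is therefore an alignment of $x$ and $y$, which gives the lower bound.

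For (g), cut $x$ into $|u|$ pieces along a longest common subsequence, one for each block of $u^{[W]}$. Applying (d) to each piece gives the upper bound, and (c) gives the lower bound. ∎

Thus $\delta$ is preserved when all strings are stretched, reversed, or renamed by a permutation of $\Gamma$.

We use two classical results.

- If $pq=qp$, then $p$ and $q$ are powers of a common word [19].
- For every r.e. set $R$ of pairs of positive integers there is an integer polynomial $P$ such that $(n_1,n_2)\in R$ iff $P(n_1,\dots,n_k)=0$ for some positive integers $n_3,\dots,n_k$. This is the Davis–Putnam–Robinson–Matiyasevich theorem [20].

## 4. GGD: Syntax and Semantics

A **GGD** $Q_s[\overline x],\phi_s\to Q_t[\overline x,\overline y],\phi_t$ consists of two graph patterns and two sets of differential constraints [1]. It holds in a finite property graph if every match of $Q_s$ satisfying $\phi_s$ extends to a match of $Q_t$ satisfying $\phi_t$.

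A **differential constraint** compares the distance between two property values, or between a property value and a constant, with a rational threshold. The operators are $=,\ne,<,\le,>,\ge$. In this paper, a constraint is satisfied only if the properties it mentions are present and hold strings over $\Gamma$.

A set $\Sigma$ of GGDs is **satisfiable** if it has a model in which every source pattern has a match. It **implies** $\sigma$ if every model of $\Sigma$ satisfies $\sigma$.

A **$\delta$-system** is a finite conjunction of equations $\delta(x_i,x_j)=t_{ij}$, with string variables $x_i$ and rational thresholds $t_{ij}$. Reading $x_i$ as the property $A_i$ of one vertex turns it into a set of differential constraints.

## 5. Properties of Normalized Edit Distances

In this section, we show that distances alone can determine strings up to the three symmetries above.

**Example 1.** The strings $x=01$, $y=10$, $z=010$ satisfy $\delta_{\max}(x,z)=\delta_{\max}(y,z)=1/3$ and $\delta_{\max}(x,y)=1$. Step 1 below shows that every solution of these equations has $|x|=|y|=2|z|/3$.

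**Frames.** Let $E$ be a connected graph with vertex set $\Gamma$, and let $h\ge3$. The frame $\mathcal F(E,h)$ consists of the nonempty words of length at most $12h$ whose letters all lie in one edge of $E$.

**Lemma 2.** *Let strings $f_u\in\Gamma^*$ satisfy $\delta(f_u,f_v)=\delta(u,v)$ for all $u,v\in\mathcal F(E,h)$. There is an integer $N\ge1$ such that, after a permutation of the letters in these strings:*

1. *$f_{a^k}=a^{kN}$ for all $a\in\Gamma$ and $3\le k\le2h$.*
2. *Each edge $\{a,b\}$ is either direct or reversed. Direct means that $f_u=u^{[N]}$ for all words $u$ of length at most $h$ whose set of letters is $\{a,b\}$. Reversed means that $f_u$ is the reversal of $u^{[N]}$ for all these words.*

*Proof.* **Step 1: lengths.** No $f_u$ is empty, because $0<\delta(u,v)<1$ for some $v$, whereas $\delta(\varepsilon,\cdot)$ takes only the values 0 and 1. Put $r(u)=|f_u|/|u|$. We claim that
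$$u\sqsubseteq v\ \Longrightarrow\ r(v)\le r(u).\tag{1}$$
This is clear if $|f_v|\le|f_u|$. Otherwise, let $\psi(\rho)=(\rho-1)/\mu(1,\rho)$, which is strictly increasing for $\rho\ge1$. Lemma 1(a) gives $\psi(|f_v|/|f_u|)\le\delta(f_u,f_v)=\psi(|v|/|u|)$, and (1) follows.

Fix an edge $\{a,b\}$ and $2\le k<12h$. Let $x,y$ be the two alternating words of length $k$ over this edge, and let $z$ be an alternating word of length $k+1$. Then $x,y\sqsubseteq z$ and $\mathrm{ed}(x,y)=2$. By (1),
$$\mathrm{ed}(f_x,f_z)=\frac{\mu\big(k\,r(x),(k+1)\,r(z)\big)}{\mu(k,k+1)}\le r(x),$$
with equality only if $r(z)=r(x)$. The same holds for $y$. On the other hand,
$$\mathrm{ed}(f_x,f_y)=\frac{2\mu(r(x),r(y))}{\mu(1,1)}\ge r(x)+r(y).$$
The triangle inequality for $\mathrm{ed}$ forces $r(x)=r(y)=r(z)$. So $r$ takes one value $N$ on the alternating words of length at least two. This value is an integer, since $N=|f_{aba}|-|f_{ab}|$.

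Every word over $\{a,b\}$ of length at most $6h$ is a subsequence of $(ab)^{6h}$, so it has $r\ge N$. If it contains both letters, then it contains $ab$ or $ba$, and so $r=N$.

For $x=a^k$ with $3\le k\le6h$, take $z=a^{k-1}b$ and $y=a^{k-2}b^2$. Put $d=\mu(r(x),N)/\mu(1,1)$. Then
$$\mathrm{ed}(f_x,f_z)=d,\qquad \mathrm{ed}(f_z,f_y)=N,\qquad \mathrm{ed}(f_x,f_y)=2d.$$
Hence $d\le N$, which gives $r(x)=N$. Adjacent edges share a word $a^3$, so $N$ is the same for all edges.

Call a frame word *regular* if it has length at most $6h$ and is not of the form $a$ or $aa$. For regular words we now have $|f_u|=N|u|$ and $\mathrm{ed}(f_u,f_v)=N\,\mathrm{ed}(u,v)$. By Lemma 1(a), the map $f$ preserves $\sqsubseteq$ on them.

**Step 2: letters.** The strings $f_{a^{6h}}$, for $a\in\Gamma$, have length $6hN$ and pairwise edit distance $6hN$. They therefore differ at every position. Permute the letters so that position $3hN$ of $f_{a^{6h}}$ holds $a$.

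Suppose that $f_{a^k}$, with $3\le k\le2h$, contains a letter $b\ne a$. Place it against a factor of $f_{b^{6h}}$ so that this letter faces position $3hN$. It fits, and the resulting alignment costs less than $6hN$, a contradiction. This proves item 1.

Comparing with $f_{a^{2h}}$ and using Lemma 1(d), we also get $|f_u|_a=N|u|_a$ for regular $u$ with $|u|\le2h$.

**Step 3: order.** Let $P=f_{a^hb^h}$ and $P'=f_{b^ha^h}$. They are strings over $\{a,b\}$ of length $2hN$. By Lemma 1(e) their edit distance is $2hN$, so they differ at every position.

Suppose that $P$ changes letter $m$ times. Pairing position $i+1$ of $P$ with position $i$ of $P'$, for all $i$, costs $2+(2hN-1-m)$. Hence $m\le1$. Up to reversal, $P=a^{hN}b^{hN}$ and $P'=b^{hN}a^{hN}$. Since $f$ preserves subsequences and letter proportions, $f_{a^ib^j}=a^{iN}b^{jN}$ and $f_{b^ja^i}=b^{jN}a^{iN}$ for $1\le i,j\le h$.

Now let $u$ be as in item 2. If the $i$-th $a$ precedes the $j$-th $b$ in $u$, then $a^ib^{|u|_b-j+1}\sqsubseteq u$. So in $f_u$, the $iN$-th $a$ precedes the $((j-1)N+1)$-th $b$. The same holds with the letters exchanged. The successive groups of $N$ equal letters in $f_u$ are thus ordered as the letters of $u$, and $f_u=u^{[N]}$. ∎

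**Letter counts.** Once unary strings are available, they determine the letter counts of other strings.

**Lemma 3.** *Let $0<|w|\le K$. If $\delta(z,a^m)=\delta(w,a^m)$ for all $a\in\Gamma$ and $m\in\{K,2K\}$, then $|z|_a=|w|_a$ for all $a$.*

*Proof.* Fix a letter $a$ that occurs in $w$.

For $\delta_{\max}$, Lemma 1(d) gives
$$1-\delta(z,a^m)=\frac{\min(|z|_a,m)}{\max(|z|,m)}.$$
For $w$, this quantity is positive and is halved when $m$ goes from $K$ to $2K$. If $|z|>K$, the numerator does not decrease and the denominator less than doubles, which is impossible. So $|z|\le K$, and $1-\delta(z,b^K)=|z|_b/K$ for every letter $b$.

For $\delta_{\rm sum}$, put $d_1=\delta(w,a^K)$ and $d_2=\delta(w,a^{2K})$. Then $d_1<d_2$, and
$$\mathrm{ed}(z,a^{2K})-\mathrm{ed}(z,a^K)=K+(d_2-d_1)(|z|-|w|).$$
The left side is at most $K$ by the triangle inequality, so $|z|\le|w|\le K$. By Lemma 1(d) the left side then equals $K$, so $|z|=|w|$. Lemma 1(d) now gives the counts. ∎

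## 6. Arithmetic with Proportions

In this section, we define an intermediate constraint language and show that it encodes all r.e. sets.

**Proportional systems.** Each variable of a proportional system has a *profile* $(p_0,p_1)\in\mathbb N^2$ and a *size* $p_0+p_1\ge1$. Constants are nonempty binary words, with their letter counts as profiles. The constraints are $s\sqsubseteq s'$ and, for equal sizes, $s\le s'$, where $s,s'$ are variables or constants.

A *solution at scale $N$* gives each variable a binary string with $Np_0$ zeros and $Np_1$ ones. The constraints must hold with each constant stretched by $N$. We therefore write constants in the blocks $\mathbf 0=0^N$ and $\mathbf 1=1^N$. Stretching a solution gives a solution at a larger scale.

Each variable is divided into *units* of $N$ letters. A *window* is the factor occupying a specified nonempty interval of units. Its letter counts are not prescribed. A condition is *expressible* if we can add variables and constraints so that an old solution extends, at the same scale, exactly when it meets the condition.

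### 6.1. Concatenation

**Lemma 4.** *Let $X$ be a variable of size $i+j$, with $i,j\ge0$, and write $X=xt$ with $|x|=iN$. For a constant $C$, we can add a variable $X_C$ and express $X_C=xCt$.*

*Proof.* Let $c$ be the size of $C$. For $D\in\{\mathbf 0^c,\mathbf 1^c,C\}$, add a variable $X_D$ whose profile is the sum of the profiles of $X$ and $D$. Call the first two $X_0$ and $X_1$. For all three $D$, impose
$$X_0\le\mathbf 1^i\mathbf 0^c\mathbf 1^j,\quad X_0\le X_D,\quad \mathbf 0^iD\mathbf 0^j\le X_D,\quad X\sqsubseteq X_0,\quad X\sqsubseteq X_1.$$
The strings $X_D=xDt$ satisfy these constraints.

Conversely, the first constraint gives $X_0=u\mathbf 0^cv$ with $|u|=iN$, and $uv$ has the letter counts of $X$. The next two give $uDv\le X_D$, and counting ones gives $X_D=uDv$.

It remains to show that a string $X$ with the letter counts of $uv$, which embeds in both $u\mathbf 0^cv$ and $u\mathbf 1^cv$, equals $uv$. If $u$ begins with $0$, the embedding in $u\mathbf 1^cv$ uses every zero, so $X$ begins with $0$. If $u$ begins with $1$, use the other embedding. Cancel this letter and repeat until $u$ is empty. Then treat $v$ from the right in the same way. ∎

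**Lemma 5.** *For windows $x$ and $y$, the condition $x\sqsubseteq y$ is expressible.*

*Proof.* Let $X=sxt$ and $Y=s'yt'$ be the variables containing the windows, with sizes $k$ and $l$. Put $M=2k+l+1$ and $C=\mathbf 0^M\mathbf 1^M$. Repeated use of Lemma 4 provides
$$X'=sCxCt,\qquad Y_0=\mathbf 0^{2k}s'CyCt'\mathbf 0^{2k},\qquad Y_1=\mathbf 1^{2k}s'CyCt'\mathbf 1^{2k}.$$
Add a variable $Y'$ whose profile is the average of those of $Y_0$ and $Y_1$. Impose $Y_0\le Y'\le Y_1$ and $X'\sqsubseteq Y'$.

If $x\sqsubseteq y$, take $Y'=(01)^{kN}s'CyCt'(01)^{kN}$. This works because $s$ and $t$ embed in $(01)^{kN}$.

Conversely, any solution has $Y'=PCyCP'$ with $|P|,|P'|<MN$. Embed $X'$ in $Y'$. The last zero of the first $C$ is mapped beyond $P$, and so are the $MN$ ones that follow it. The last of these ones therefore lands no earlier than the end of the first $C$ of $Y'$. Symmetrically, the first letter of the second $C$ lands no later than the start of the second $C$ of $Y'$. Hence $x$ is mapped into $y$. ∎

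The first $\ell$ units of a fresh variable with profile $(\ell,\ell)$ can hold any binary string of length $\ell N$. We call this window a *free string* of size $\ell$. A constant can be copied into a variable of the same profile by one constraint $\le$.

For windows of equal size, $\sqsubseteq$ is equality. We can therefore name a concatenation of windows and constants by a free string, equating its parts with the factors. Consequently, subsequence and equality between such concatenations are expressible. We can also require that a concatenation has $cN$ ones, by equating it with a variable of suitable profile.

### 6.2. Numbers

Let $I=\mathbb Q\cap[0,1]$. The *value* of a window $x$ of size one is $\mathrm{val}(x)=|x|_1/N$. A relation on $I$ is *definable* if it is the set of value tuples of some windows, over all solutions of a proportional system at all scales.

Linear equations with integer coefficients are definable. Indeed, a free string $x'$ with $|xx'|_1=N$ has value $1-\mathrm{val}(x)$, which lets us remove negative coefficients. The equation then prescribes the number of ones in a concatenation.

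Definable relations are closed under projection. They are also closed under conjunction: take disjoint systems, link their values by equations, and stretch solutions to a common scale.

**Lemma 6.** *The relation $\gamma=\alpha\beta$ and the set $\{1/n:n\ge1\}$ are definable.*

*Proof.* **Products.** Take free strings $x$ and $z$ of sizes 1 and 6. Put $w=\mathbf 1\mathbf 0\,x\,x\,\mathbf 1$ and impose
$$w\sqsubseteq z\sqsubseteq\mathbf 0\,w\,\mathbf 0.$$
The second embedding must keep every one. So $z=0^kw'0^{k'}$, where $w'\sqsubseteq w$ and $w'$ begins and ends with $1$. Since $w$ also begins and ends with $1$, the first embedding gives $w\sqsubseteq w'$. The solutions are thus exactly the strings $z=0^kw0^{N-k}$ with $0\le k\le N$.

Write $x=pq$ with $|q|=k$. The first, third and fourth units of $z$ are
$$z_1=0^k1^{|p|},\qquad z_3=0^kp,\qquad z_4=qp.$$
Impose $z_4=x$. Then $p$ and $q$ are powers of a common word, so $|p|_1=|p|\cdot|x|_1/N$. This says that
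$$\mathrm{val}(z_3)=\mathrm{val}(z_1)\,\mathrm{val}(x).$$
Every pair $\mathrm{val}(z_1)=a/d$, $\mathrm{val}(x)=b/d$ occurs: take $N=d^2$, $x=(1^b0^{d-b})^d$ and $|p|=ad$.

**Reciprocals.** Impose also $\mathrm{val}(x)=1/2$ and $z_3\sqsubseteq\mathbf 0\mathbf 1$. Then $p=0^e1^e$ for some $e\ge0$. If $e>0$, then $p$ is not a proper power, so $x=p^n$ and $\mathrm{val}(z_1)=1/n$. Every $n\ge1$ occurs, with $x=(01)^n$ and $p=01$.

It remains to exclude the value $0$, which arises from $e=0$. For $\alpha\in I$,
$$\alpha>0\iff\exists\beta,\gamma,\eta\in I:\quad 2\beta^2=1+2\gamma,\quad \gamma+\eta=\alpha.$$
For $\alpha>0$, choose a rational $\beta$ slightly above $1/\sqrt2$. For $\alpha=0$ there is no solution, because $\sqrt2$ is irrational. The right side is definable by the first part. ∎

**Proposition 1.** *Every r.e. set $S\subseteq I$ is definable.*

*Proof.* The set of positive integer pairs with $(n_1-1)/n_2\in S$ is r.e. Let $P(n_1,\dots,n_k)$ be a polynomial for it. Substitute $n_i=1/u_i$ and clear denominators to obtain an integer polynomial $P^*$. Then $t\in S$ iff there are $u_1,\dots,u_k\in\{1/n:n\ge1\}$ with
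$$P^*(u_1,\dots,u_k)=0,\qquad t\,u_1=(1-u_1)u_2.$$
All monomials take values in $I$. Both equations are therefore definable from products and linear equations. ∎

## 7. Reasoning for GGDs

### 7.1. Feasibility

Put $\kappa=\mu(1,1)$, which is 1 for $\delta_{\max}$ and 2 for $\delta_{\rm sum}$.

**Theorem 1.** *Let $\Gamma$ be finite with at least two letters. For every r.e. set $S\subseteq\mathbb Q\cap[0,1/\kappa]$ there is a $\delta$-system $\phi$ with*
$$S=\{\delta(x_1,x_2): (x_1,\dots,x_n)\text{ solves }\phi\text{ over }\Gamma\}.$$

The right side is always r.e. For $\delta_{\max}$, the theorem therefore characterizes these sets exactly.

*Proof.* Take a proportional system in which a window $x$ defines $\kappa S$. Add a variable $Z$ with profile $(1,1)$ and the constraint $Z\sqsubseteq\mathbf{010}$. Then $Z=0^k1^N0^{N-k}$ for some $0\le k\le N$. Require the second unit of $Z$ to have the same value as $x$, so that $k/N=\mathrm{val}(x)$. Cancelling the suffix $0^{N-k}$ and using Lemma 1(e), we get
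$$\delta(Z,\mathbf{10})=\frac{2k}{2N\kappa}=\frac{\mathrm{val}(x)}{\kappa}.$$

We now translate this system into a $\delta$-system. Replace each constant that uses only one letter by a variable of the same profile. Let $h\ge3$ bound all sizes, and let $E$ be the complete graph on $\Gamma$. The system $\phi$ has the old variables and a variable $f_u$ for each $u\in\mathcal F(E,h)$. Each remaining constant $u$ is replaced by $f_u$. The equations are:

1. $\delta(f_u,f_v)=\delta(u,v)$ for all frame words $u,v$.
2. $\delta(X,f_{a^m})=\delta(0^{p_0}1^{p_1},a^m)$ for each old variable $X$ with profile $(p_0,p_1)$, each $a\in\Gamma$, and $m\in\{h,2h\}$.
3. $\delta(s,s')=(\ell'-\ell)/\mu(\ell,\ell')$ for each constraint $s\sqsubseteq s'$ with sizes $\ell,\ell'$.
4. $\delta(s,s')=(p_1'-p_1)/\mu(\ell,\ell)$ for each constraint $s\le s'$ with size $\ell$ and profiles $p,p'$.

By Lemma 1, a solution at scale $N$ becomes a solution of $\phi$ on setting $f_u=u^{[N]}$.

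Conversely, take a solution of $\phi$ and apply Lemma 2. After renaming letters and possibly reversing all strings, the variables that replace constants hold their $N$-fold stretches, and $f_{a^m}=a^{mN}$ for $m\in\{h,2h\}$. By Lemma 3, every old variable is a binary string with $N$ times its profile. By Lemma 1(a,b), equations 3 and 4 then give the original constraints.

Taking $x_1=Z$ and $x_2=f_{10}$ completes the proof. ∎

We record one feature of the construction for later use.

**(∗)** *For $\Gamma=\{0,1\}$, each variable of $\phi$ has a fixed nonzero profile. Every $t\in S$ is attained by a solution whose letter counts are $N$ times these profiles, for some integer $N\ge1$.*

### 7.2. Satisfiability and Implication

**Theorem 2.** *Let $\Gamma$ be finite with at least two letters. For GGDs using $\delta$, satisfiability is $\Sigma^0_1$-complete and implication is $\Pi^0_1$-complete. Hardness holds when $\Sigma$ contains one GGD, all patterns are a single vertex, all source constraints are empty, and only one threshold varies with the input. For implication, $\Sigma$ is fixed and $\Sigma\cup\{\sigma\}$ is satisfiable.*

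*Proof.* Enumerating finite graphs gives the upper bounds.

For hardness, let $S$ consist of the numbers $1/(m+2)$ with $m$ in the halting set. Take $\phi$ from Theorem 1 and read it on the properties $x.A_1,\dots,x.A_n$. Let $Q[x]$ be a single vertex, and define
$$\begin{aligned}
\sigma_0&:\ Q[x],\emptyset\to Q[x],\ \phi,\\
\sigma_t^{=}&:\ Q[x],\emptyset\to Q[x],\ \phi\cup\{\delta(x.A_1,x.A_2)=t\},\\
\sigma_t^{\ne}&:\ Q[x],\emptyset\to Q[x],\ \{\delta(x.A_1,x.A_2)\ne t\}.
\end{aligned}$$
In a model of $\sigma_0$, every match of $Q$ carries a solution of $\phi$. Conversely, every solution gives a one-vertex model. So $\{\sigma_t^=\}$ is satisfiable iff $t\in S$, and $\sigma_0$ implies $\sigma_t^{\ne}$ iff $t\notin S$. Since $S$ has an element other than $t$, the set $\{\sigma_0,\sigma_t^{\ne}\}$ is always satisfiable. ∎

These GGDs generate no vertex or edge. They are weakly acyclic even if property values count as generated objects, because no source mentions a property. They therefore meet the hypotheses of Theorems 3 and 5 of [1].

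It follows that no computable function bounds the string lengths in a smallest model. It also follows that implication has no sound and complete effective axiomatization.

### 7.3. Complete Distance Matrices

In Theorem 1, many distances are left unspecified. We now show that undecidability does not depend on this freedom. A **$\delta$-matrix** over $\Gamma$ is a matrix $(\delta(z_i,z_j))_{i,j}$ with all $z_i\in\Gamma^*$.

**Theorem 3.** *For every sufficiently large finite alphabet $\Gamma$, it is undecidable whether a symmetric rational matrix is a $\delta$-matrix over $\Gamma$. This holds with the dimension fixed, and with all entries fixed except one symmetric pair.*

*Proof.* Apply Theorem 1 over $\{0,1\}$ to an undecidable r.e. set $S$. Write $y_1,\dots,y_n$ for the variables of $\phi$. Let $\ell_i$ be the size of the profile of $y_i$ in (∗), and put $\ell=\max_i\ell_i$. Since $S$ has several elements, $\phi$ is feasible and has no equation on the pair $(1,2)$. Let $\phi(t)$ add $\delta(y_1,y_2)=t$.

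A pair $i<j$ is *visible* if $\phi(t)$ has an equation $\delta(y_i,y_j)=t_{ij}$, and *hidden* otherwise. For visible pairs put $d_{ij}=t_{ij}\,\mu(\ell_i,\ell_j)$.

**Hiding distances.** Let $\Gamma$ contain distinct letters $0,1,g,g'$, letters $e_i,e_i'$ for each $i$, and a letter $c_{ij}$ for each hidden pair. For an integer $\lambda\ge1$ and a binary string $y$ of length $\lambda\ell_i$, define
$$X_i(\lambda,y)=e_i^{\lambda m_i}\Big(\prod_{j>i}c_{ij}^{3\lambda\ell}\Big)\;g^{\lambda\ell}\,y\,(g')^{\lambda\ell}\;\Big(\prod_{j<i}c_{ji}^{3\lambda\ell}\Big)(e_i')^{\lambda m_i}.$$
The products run over hidden pairs. We write the length of this string as $\lambda L_i$, and choose $m_1=1$ and $m_j=L_{j-1}$. The factor $g^{\lambda\ell}y(g')^{\lambda\ell}$ is the *core*, and the other letters are *outer*.

For $i<j$, put $X_i=X_i(\lambda,y_i)$ and $X_j=X_j(\lambda,y_j)$. We claim that
$$\mathrm{ed}(X_i,X_j)=\begin{cases}\lambda(L_j-3\ell)&\text{for a hidden pair},\\ \lambda(L_j-2\ell-\ell_j)+\mathrm{ed}(y_i,y_j)&\text{for a visible pair}.\end{cases}\tag{2}$$

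For a hidden pair, the only common outer letter is $c_{ij}$. It precedes the core of $X_i$ and follows the core of $X_j$. A common subsequence thus uses only $c_{ij}$ or only core letters, and has length at most $3\lambda\ell$. Lemma 1(c) gives the lower bound. For the upper bound, place $X_i$ against a factor of $X_j$ so that the runs of $c_{ij}$ coincide. It fits because $m_j\ge L_i$.

For a visible pair, there is no common outer letter. Let $O=\lambda(L_j-2\ell-\ell_j)$ be the number of outer letters of $X_j$. Each outer part of $X_j$ is at least as long as that of $X_i$, so aligning the cores gives the upper bound. For the lower bound, take any alignment.

- Suppose it matches no $g$, or no $g'$. Then at least $O+\lambda\ell$ letters of $X_j$ are unmatched, and $\lambda\ell\ge\mathrm{ed}(y_i,y_j)$.
- Otherwise, no outer letter of $X_j$ is paired with a letter of $y_i$. So the $O$ operations on those outer letters involve neither $y_i$ nor $y_j$. At least $\mathrm{ed}(y_i,y_j)$ further operations involve these two strings, as we see by restricting the alignment to them.

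This proves (2).

**The matrix.** Let $E$ be the complete graph on $\Gamma$ without the edge $\{0,1\}$. Let $U$ consist of $\mathcal F(E,3)$ and all words $abc$ for which $\{a,b,c\}$ is a triangle of $E$. No word of $U$ contains both $0$ and $1$. Put $W=L_n$, and let $X_i^\circ=X_i(1,0^{p_0}1^{p_1})$, where $(p_0,p_1)$ is the profile of $y_i$.

The symmetric matrix $D(t)$ is indexed by $U\cup\{1,\dots,n\}$ and has zero diagonal. Its entries are:

- $\delta(u,v)$ at $(u,v)$;
- $\delta(X_i^\circ,u^{[W]})$ at $(i,u)$;
- $(L_j-3\ell)/\mu(L_i,L_j)$ at a hidden pair $(i,j)$;
- $(L_j-2\ell-\ell_j+d_{ij})/\mu(L_i,L_j)$ at a visible pair $(i,j)$.

Only the entries $(1,2)$ and $(2,1)$ depend on $t$. We show that $D(t)$ is a $\delta$-matrix iff $t\in S$.

**From solutions to strings.** Let $t\in S$, and take a solution as in (∗) at scale $\lambda$. Use the strings $X_i(\lambda,y_i)$ and $u^{[\lambda W]}$. The entries $(u,v)$ are correct by Lemma 1(f), and the entries $(i,j)$ by (2).

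By Lemma 1(g), the distance at $(i,u)$ is determined by the lengths and an $\mathrm{lcs}$. Since $u$ omits $0$ or $1$, this $\mathrm{lcs}$ depends on $y_i$ only through its letter counts. We may therefore sort $y_i$, and Lemma 1(f) gives the required entry.

**From strings to solutions.** Let strings $z_u$ and $z_i$ realize $D(t)$. Apply Lemma 2 to the frame, and rename letters accordingly. After stretching all strings, we may assume that its scale is $N=\lambda W$ for an integer $\lambda$. By Lemma 3 with $K=3N$, the string $z_i$ has $\lambda$ times the letter counts of $X_i^\circ$. Likewise, $z_{abc}$ consists of $N$ copies each of $a$, $b$ and $c$.

By Lemma 1(a), the strings $z_{ab}$, $z_{bc}$ and $z_{ac}$ embed in $z_{abc}$. Suppose that $\{a,b\}$ and $\{b,c\}$ are direct and $\{a,c\}$ is reversed. Then in $z_{abc}$ all $a$'s precede all $b$'s, which precede all $c$'s, which precede all $a$'s. This is impossible, and so is the case with the two types exchanged. Hence the edges of each triangle have the same type. Any two edges of $E$ are linked by a chain of triangles with shared edges. After possibly reversing all strings, every edge is therefore direct.

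Let $\{a,b\}\ne\{0,1\}$ be two letters of $X_i^\circ$, with all $a$'s before all $b$'s. The entry $(i,ab)$ and Lemma 1(g) give
$$\mathrm{lcs}(z_i,a^Nb^N)=|z_i|_a+|z_i|_b.$$
So all $a$'s precede all $b$'s in $z_i$ too. Together with the letter counts, this shows that $z_i=X_i(\lambda,y_i)$ for a binary string $y_i$ of length $\lambda\ell_i$.

By (2), $\mathrm{ed}(y_i,y_j)=\lambda d_{ij}$ for every visible pair. Thus the strings $y_i$ solve $\phi(t)$, and $t\in S$. ∎

### 7.4. Decidable Cases

The next proposition collects routine decidable cases, which show what the reduction depends on. The last two distances are the ones implemented in [1].

**Proposition 2.** *Feasibility of a finite set of differential constraints, with constants allowed, is decidable for:*

1. *$\delta$ over a one-letter alphabet;*
2. *$\delta$ over a finite alphabet, with the operator $\le$ only;*
3. *the unnormalized distance $\mathrm{ed}$ over a finite alphabet;*
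4. *the Jaccard distance between finite sets.*

*Proof.* In case 1, the constraints are Boolean combinations of linear conditions on lengths. In case 4, they are such conditions on the sizes of Venn regions. Both cases reduce to Presburger arithmetic.

In case 2, thresholds $t\ge1$ are vacuous and thresholds $t<0$ are infeasible. Any other constraint $\delta(x,y)\le t$ gives $|y|\le|x|(1+t)/(1-t)$. So each variable connected to a constant through these constraints has a computable length bound. All other variables can be set to the empty string.

In case 3, each relation $\mathrm{ed}(x,y)\le k$ is effectively recognized by a finite automaton that reads both strings in parallel [21]. These relations are effectively closed under Boolean operations, and their emptiness is decidable. ∎

## 8. Conclusion and Future Work

We showed that one GGD on one vertex makes reasoning undecidable under $\delta_{\max}$, $\delta_{\rm sum}$ and the Li–Liu metric. Restrictions on graph patterns or on generation therefore cannot give a decision procedure for arbitrary user-defined distances. The distance, or the comparisons allowed on it, must be restricted as well. Validation on a given graph is not affected.

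Three questions remain. Theorem 3 uses a large alphabet, and we do not know whether two letters suffice. Our constraints prescribe exact distances, so the proofs do not cover systems with only strict inequalities. Finally, we have not treated the normalization of Marzal and Vidal [22], which divides by the length of the edit path.
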